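\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\ok}{o_{\p}(k^{-1/2})}

\title{An Elementary Proof of the Asymptotic Normality\\ of Extreme Systemic Risk Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
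\noindent \citet{Hog23} proved that extreme value forecasts of the marginal expected shortfall (MES), computed from the residuals of a volatility model, are asymptotically normal. We give a short, self-contained proof that uses no empirical process theory and no earlier result on MES or Hill estimators. Monotonicity and Chebyshev's inequality reduce the forecast error to a sum of independent variables, to which Lyapunov's central limit theorem applies. The proof covers all extrapolation regimes and shows that two of the original hypotheses can be dropped. It also gives the joint limit of several forecasts, where it corrects a covariance formula.
\end{abstract}

\section{Motivation}\label{sec:mot}

Supervisors want to know how much a bank stands to lose when the financial system is in distress. The marginal expected shortfall (MES) of \citet{Aea17} measures this by the bank's mean loss, given that the system's loss exceeds a high quantile. Since such events are rare, an MES forecast rests on few observations, and its estimation error has to be quantified.

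For independent and identically distributed (i.i.d.) data, \citet{Cea15} estimate the MES at a moderate level, extrapolate with the \citet{Hil75} estimator, and prove asymptotic normality. Later work on the unconditional MES treats asymptotic independence \citep{CM20}, serial dependence \citep{DPS23} and multivariate regular variation \citep{PRS23}. \citet{Hog23} turns to forecasting. He applies the estimator of \citet{Cea15} to the residuals of a GARCH-type model, and his Theorem~1 gives the limit law of the resulting conditional MES forecast.

The only proof of that theorem known to us is the original one. It starts from the weighted Gaussian approximation of the bivariate tail empirical process in \citet{EHL06}, placed on one probability space by a Skorohod construction. It then carries this approximation through changes of margin, the replacement of innovations by residuals, and the insertion of random thresholds. These steps use the lemma of \citet{Ver72}, Potter bounds and the path continuity of Gaussian fields. They also use Propositions~1--3 of \citet{Cea15}, parts of whose proofs must be revisited with perturbed arguments.

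Our aim is to prove the theorem without these tools. Three observations make this possible. First, sorting preserves inequalities. A uniformly small relative error in the residuals therefore passes to their order statistics, and its effect on the exceedance set is bounded by a negligible shift of the threshold. Second, a sum of non-negative terms over the exceedances is monotone in the threshold. Its behavior at a random threshold thus follows from a mean and a variance at deterministic ones. Third, the assumptions allow us to replace the summands by exact Pareto variables, whose moments all come from one integral. What remains is a sum of i.i.d.\ bivariate vectors.

Each device has precedents. The monotonicity argument follows the idea of \citeauthor{Gho71}'s \citeyearpar{Gho71} proof of the \citet{Bah66} representation, and \citet{Hsi91} reduces the Hill estimator to sums over deterministic thresholds. Perturbation bounds for order statistics are applied to the Hill estimator by \citet{HDI15} and \citet{GSU21}. The power expansion of the quantile function is of the type studied by \citet{Hal82}, and \citet{CM20} pass to Pareto summands in $L^1$ before proving a functional limit theorem. From \citet{Cea15} we take the integral formula for the MES and the use of H\"older's inequality for negative losses. From \citet{Hog23} we take the bracketing of indicators and, in shortened form, the bound on the volatility error. Our contribution is to combine these devices into a complete proof that needs no functional limit theorem. Everything we borrow from these papers is proved below.

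Section~\ref{sec:pre} sets out the model and the assumptions. Section~\ref{sec:main} states the theorem, Section~\ref{sec:high} treats several forecasts jointly, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}

We write $x^+=\max\{x,0\}$, $x^-=x-x^+$, $x\wedge y=\min\{x,y\}$, and $I\{\cdot\}$ for an indicator. The norm $\Vert\cdot\Vert$ is the sum of absolute entries, and $G^{\leftarrow}$ is the left-continuous inverse of $G$. A sequence of integers $k=k_n$ is \emph{intermediate} if $k\to\infty$ and $k/n\to0$. The setting and the numbering of the assumptions are those of \citet{Hog23}.

\subsection{The data-generating process}

The losses $(X_t,Y_t)'$ are observed for $t=-\ell_n+1,\ldots,n$ and satisfy
\begin{equation}\label{eq:model}
(X_t,Y_t)'=\mS_t(\vth^\circ)(\eps_{t,X},\eps_{t,Y})',\qquad
\mS_t(\vth)=\diag\big(\sigma_{t,X}(\vth),\sigma_{t,Y}(\vth)\big).
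\end{equation}
The volatilities are fixed positive functions of $\vth\in\bm{\Theta}$ and of the losses before time $t$, and they are differentiable in $\vth$ near the true value $\vth^\circ$. Let $\mathcal F_t$ be generated by the losses up to time $t$. The innovations $(\eps_{t,X},\eps_{t,Y})'$ are i.i.d.\ and independent of $\mathcal F_{t-1}$. They have zero means, unit variances and continuous marginal distribution functions $F_0$ and $F_1$.

Put $\sigma_{t,Z}=\sigma_{t,Z}(\vth^\circ)$ for $Z\in\{X,Y\}$. Given $\mathcal F_n$, the $(1-p)$-quantile of $X_{n+1}$ is $\sigma_{n+1,X}F_0^{\leftarrow}(1-p)$. The conditional MES is the mean of $Y_{n+1}$ given $\mathcal F_n$ and given that $X_{n+1}$ exceeds this quantile. It equals
\[
\theta_{n,p}=\sigma_{n+1,Y}\,\theta_p,\qquad\text{where}\quad
\theta_p=\E\big[\eps_{t,Y}\mid\eps_{t,X}>F_0^{\leftarrow}(1-p)\big].
\]

\subsection{Model assumptions}

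Let $\widehat{\vth}\in\bm{\Theta}$ estimate $\vth^\circ$. Let $\widehat{\mS}_t(\vth)$ be obtained from $\mS_t(\vth)$ by substituting fixed initial values for the unobserved losses.

\begin{assumption}\label{a:1}
For some $\xi\in(0,1/2]$, $\widehat{\vth}-\vth^\circ=O_{\p}(n^{-\xi})$.
\end{assumption}

\begin{assumption}\label{a:2}
For each $M>0$, some neighborhood $\mathcal N$ of $\vth^\circ$ satisfies, for all $i$,
\[
\E\Big[\sup_{\vth\in\mathcal N}\big\Vert\mS_t^{-1}(\vth)\,\partial\mS_t(\vth)/\partial\theta_i\big\Vert^M\Big]<\infty.
\]
\end{assumption}

\begin{assumption}\label{a:3}
For constants $C>0$, $\rho\in(0,1)$ and a random variable $C_0>0$, almost surely
\[
\Vert\mS_t^{-1}(\vth)\Vert\le C,\qquad
\Vert\mS_t(\vth)-\widehat{\mS}_t(\vth)\Vert\le C_0\rho^{t+\ell_n-1}
\qquad(t\ge1,\ \vth\in\bm{\Theta}).
\]
\end{assumption}

\subsection{MES estimator}

Write $\widehat{\mS}_t(\widehat{\vth})=\diag(\widehat\sigma_{t,X},\widehat\sigma_{t,Y})$. The residuals are $\heps_{t,Z}=Z_t/\widehat\sigma_{t,Z}$, $t=1,\ldots,n$, with order statistics $\heps_{(1),Z}\ge\ldots\ge\heps_{(n),Z}$. For intermediate sequences $k$ and $k_1$, define
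\[
\widehat\theta_{k/n}=\frac1k\sum_{t=1}^n\heps_{t,Y}^{\,+}\,I\{\heps_{t,X}>\heps_{(k+1),X}\},\qquad
\widehat\gamma_1=\frac1{k_1}\sum_{j=1}^{k_1}\log\frac{\heps_{(j),Y}}{\heps_{(k_1+1),Y}}.
\]
The forecast at level $p=p_n$ is
\[
\widehat\theta_{n,p}=\widehat\sigma_{n+1,Y}\,d_n^{\widehat\gamma_1}\,\widehat\theta_{k/n},\qquad d_n=k/(np).
\]
The tail conditions involve extreme value indices $\gamma_0,\gamma_1>0$, the functions $U_i=(1/[1-F_i])^{\leftarrow}$, and
\[
R_s(x,y)=s\p\{1-F_0(\eps_{t,X})\le x/s,\ 1-F_1(\eps_{t,Y})\le y/s\}.
\]

\begin{assumption}\label{a:4}
The tail copula $R=\lim_{s\to\infty}R_s$ exists, and for some $\beta>\gamma_1$ and $\tau<0$,
\[
\sup_{x\in[1/2,2],\ y>0}\frac{|R_s(x,y)-R(x,y)|}{y^\beta\wedge1}=O(s^\tau),\qquad s\to\infty.
\]
\end{assumption}

\begin{assumption}\label{a:5}
For $i=0,1$ and every $x_0>0$,
\[
\sup_{x\ge x_0}\big|x^{-\gamma_i}U_i(sx)/U_i(s)-1\big|=O(|A_i(s)|),\qquad s\to\infty.
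\]
Here $A_i$ is eventually of one sign and, for some $\rho_i<0$, $A_i(sx)/A_i(s)\to x^{\rho_i}$ for all $x>0$.
\end{assumption}

\begin{assumption}\label{a:6}
We have $\sqrt kA_0(n/k)\to0$, $\sqrt{k_1}A_1(n/k_1)\to0$ and $k=o(p^{2\tau(1-\gamma_1)})$. Moreover, $\sqrt{k_1}=O(n^{\widetilde\alpha})$ for some $\widetilde\alpha<\xi$, and $k=O(n^\alpha)$ for some
\[
\alpha<\frac{-2\tau}{1-2\tau}\wedge\frac{2\gamma_1\rho_1}{2\gamma_1\rho_1+\rho_1-1}.
\]
\end{assumption}

\begin{assumption}\label{a:7}
$\E|\eps_{t,Y}^-|^{1/\gamma_1}<\infty$.
\end{assumption}

\section{Asymptotic normality of MES forecasts}\label{sec:main}

We use the conventions $1/0=\infty$, $1/\infty=0$ and $\mathrm{d}y^{-\lambda}=-\lambda y^{-\lambda-1}\D y$. The proof shows that all logarithms are well defined with probability approaching one (w.p.a.~1).

\begin{thm}\label{thm:1}
Let $(X_t,Y_t)'$ be a strictly stationary solution of \eqref{eq:model}. Let Assumptions~\ref{a:1}--\ref{a:7} hold with $\gamma_1\in(0,1/2)$, and let
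\[
d_n\ge1,\qquad \frac{k_1}{k}\to q\in(0,\infty),\qquad
\frac{\sqrt k\log d_n}{\sqrt{k_1}}\to r\in[0,\infty],\qquad \frac{\ell_n}{\log n}\to\infty.
\]
Then
\[
\min\big\{\sqrt k,\sqrt{k_1}/\log d_n\big\}\log\frac{\widehat\theta_{n,p}}{\theta_{n,p}}
\overset{d}{\longrightarrow}
\begin{cases}\Theta+r\Gamma,&r\le1,\\ \Theta/r+\Gamma,&r>1.\end{cases}
\]
The vector $(\Theta,\Gamma)'$ is centered Gaussian and, with $b=1/\int_0^\infty R(1,y)\D y^{-\gamma_1}$,
\begin{align*}
\Var(\Theta)&=\gamma_1^2-1-b^2\int_0^\infty R(1,y)\D y^{-2\gamma_1},\qquad \Var(\Gamma)=\gamma_1^2,\\
\Cov(\Gamma,\Theta)&=\frac{\gamma_1}{\sqrt q}\big(1-\gamma_1+bq^{-\gamma_1}\big)R(1,q)\\
&\quad-\frac{\gamma_1}{\sqrt q}\int_0^q\Big[1-\gamma_1+by^{-\gamma_1}\big\{1-\gamma_1-\gamma_1\log(y/q)\big\}\Big]\frac{R(1,y)}{y}\D y.
\end{align*}
\end{thm}

The proof occupies Appendices~\ref{app:A}--\ref{app:D}.

\begin{rem}
Theorem~\ref{thm:1} has the same conclusion as Theorem~1 of \citet{Hog23}, and its hypotheses follow from his. Two of his conditions turn out to be unnecessary. One is the moment bound on $\mS_t(\vth)\mS_t^{-1}(\vth^\circ)$ in his Assumption~2, which we avoid by expanding the logarithm of the volatility. The other is $\log d_n/\sqrt{k_1}\to0$, which we avoid because the logarithm of the forecast is exactly linear in $\widehat\gamma_1$. The latter condition is still what ensures $\widehat\theta_{n,p}/\theta_{n,p}\to1$ in probability.
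\end{rem}

\section{Higher-Dimensional Extensions}\label{sec:high}

Now let \eqref{eq:model} describe $(X_t,Y_{t,1},\ldots,Y_{t,D})'$, with a diagonal $\mS_t$ of order $D+1$. For $d=1,\ldots,D$, the innovation $\eps_{t,Y_d}$ has distribution function $F_d$ and extreme value index $\gamma_d$. The forecast $\widehat\theta_{n,p,d}$ of the MES $\theta_{n,p,d}$ is built as above, with $k_d$ in place of $k_1$.

\begin{thm}\label{thm:2}
Let the process be strictly stationary and satisfy Assumptions~\ref{a:1}--\ref{a:3}. For each $d$, let $(\eps_{t,X},\eps_{t,Y_d})'$ and $k_d$ satisfy Assumptions~\ref{a:4}--\ref{a:7}, with $\gamma_d\in(0,1/2)$ and $k_d/k\to q_d\in(0,\infty)$. Suppose that $d_n\to\infty$, that $\ell_n/\log n\to\infty$, and that
\[
R_{i,j}(x,y)=\lim_{s\to\infty}s\p\{1-F_i(\eps_{t,Y_i})\le x/s,\ 1-F_j(\eps_{t,Y_j})\le y/s\}
\]
exists for all $x,y>0$ and $i,j=1,\ldots,D$. Then
\[
\bigg(\frac{\sqrt{k_d}}{\log d_n}\log\frac{\widehat\theta_{n,p,d}}{\theta_{n,p,d}}\bigg)_{d=1,\ldots,D}
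\overset{d}{\longrightarrow}N\big(\bm0,(\sigma_{i,j})\big),\qquad
\sigma_{i,j}=\frac{\gamma_i\gamma_j}{\sqrt{q_iq_j}}R_{i,j}(q_i,q_j).
\]
\end{thm}

The proof is in Appendix~\ref{app:E}. The covariance has the form known for Hill estimators of i.i.d.\ vectors; compare \citet{DC16} and \citet{DPS24}.

\begin{rem}
Theorem~2 in the April 2023 version of \citet{Hog23} has the average of $R_{i,j}(q_i,q_j)$ and $R_{i,j}(q_j,q_i)$ in place of $R_{i,j}(q_i,q_j)$. The formulas agree if $R_{i,j}$ is symmetric or if $q_i=q_j$, as in his empirical application. In general they differ. Let $V$ be uniform on $(0,1)$, let $B$ be independent of $V$ and uniform on $\{1/2,3/2\}$, and let the three innovations be standardized versions of $V^{-1/5}$, $V^{-1/5}$ and $(V/B)^{-1/5}$. Assumption~\ref{a:4} holds with zero error for $s\ge6$, Assumption~\ref{a:5} holds with $A_i(s)=s^{-1/5}$, and the innovations are bounded below. Here $R_{1,2}(x,y)=\E[x\wedge By]$, so $R_{1,2}(2,3)=7/4$ while $R_{1,2}(3,2)=2$.
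\end{rem}

\section{Conclusion}\label{sec:con}

To first order, the logarithmic error of an extreme MES forecast is a sum of i.i.d.\ variables, and monotonicity together with two moments suffices to show this. The summands are explicit; see \eqref{eq:fg} below. Their sample analogs are natural candidates for estimating the asymptotic variance when $r<\infty$, a question raised by \citet{Hog23} that we have not pursued here.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

In Appendices~\ref{app:A}--\ref{app:D} the conditions of Theorem~\ref{thm:1} are in force, $\gamma=\gamma_1$ and $q_n=k_1/k$. Since $q_n\to q\in(0,\infty)$, the sequences $k$ and $k_1$ are interchangeable in order symbols. Sums over $t$ run from $1$ to $n$, and $K$ is a generic constant.

We use Lyapunov's theorem in the following form, which is a special case of \citet[Proposition~2.27]{vdV98}. For each $n$, let $\bm\eta_{n,1},\ldots,\bm\eta_{n,n}$ be i.i.d.\ centered vectors. If $n\Var(\bm\eta_{n,1})\to\bm V$ and $n\E\Vert\bm\eta_{n,1}\Vert^\nu\to0$ for some $\nu>2$, then $\sum_t\bm\eta_{n,t}$ converges in distribution to $N(\bm0,\bm V)$.

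\section{Proof of Theorem~\ref{thm:1}}\label{app:A}

For $s>1$, put
\[
u_t=s\{1-F_0(\eps_{t,X})\},\qquad v_t=s\{1-F_1(\eps_{t,Y})\},\qquad \E_s[\,\cdot\,]=s\E[\,\cdot\,].
\]
Both $u_t$ and $v_t$ are uniform on $(0,s)$. Hence $R_s(x,y)=s\p\{u_t\le x,\ v_t\le y\}$ is at most $x\wedge y$ and is $1$-Lipschitz in each argument. Except in Proposition~\ref{prop:mom} and its proof, we take $s=n/k$. Define
\[
m_\lambda=\lambda\int_0^\infty R(1,y)y^{-\lambda-1}\D y\quad(0<\lambda<1),\qquad
m=m_\gamma=-1/b,\qquad a=\frac{\gamma|\rho_1|}{1+|\rho_1|}.
\]
Then $m_\lambda<\infty$ and $0<a<\gamma\wedge|\rho_1|$. The two bounds on $\alpha$ in Assumption~\ref{a:6} equal $2h/(1+2h)$ for $h=-\tau$ and for $h=a$. As $\sqrt k(n/k)^{-h}=O(n^{\alpha(1/2+h)-h})$, they give
\begin{equation}\label{eq:rate}
(n/k)^\tau+(n/k)^{-a}=o(k^{-1/2}).
\end{equation}
With $\psi(w)=-(1+\log w)I\{w<1\}$, the summands of our expansion are
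\begin{equation}\label{eq:fg}
f_t=\big(v_t^{-\gamma}/m-1+\gamma\big)I\{u_t<1\},\qquad
g_t=\gamma q_n^{-1/2}\psi(v_t/q_n).
\end{equation}

The next three propositions are proved in Appendices~\ref{app:B}, \ref{app:C} and~\ref{app:D}.

\begin{prop}\label{prop:vol}
$\Delta:=\max_{Z\in\{X,Y\}}\max_{1\le t\le n+1}|\log(\widehat\sigma_{t,Z}/\sigma_{t,Z})|=\ok$.
\end{prop}

\begin{prop}\label{prop:mom}
We have $m>0$, and there is a constant $c>0$ such that, as $s\to\infty$:
\begin{enumerate}
\item[(i)] For each $\lambda\in(0,1)$, $\E_s[v_t^{-\lambda}I\{u_t<x\}]=x^{1-\lambda}m_\lambda+o(1)$ uniformly in $x\in[1/2,2]$. For $\lambda=\gamma$, the error is $O(s^\tau)$ uniformly.
\item[(ii)] $\E_s\big[\,|\eps_{t,Y}^+/(cs^\gamma)-v_t^{-\gamma}|\,I\{u_t<2\}\big]=O(s^{-a})$.
\item[(iii)] $\theta_{1/s}/(cms^\gamma)=1+O(s^{-a}+s^{\tau(1-\gamma)})$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:lin}
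Let $\Theta_n=k^{-1/2}\sum_t(f_t-\E f_t)$ and $\Gamma_n=k^{-1/2}\sum_tg_t$. Then
\[
\sqrt k\Big(\frac{\widehat\theta_{k/n}}{cms^\gamma}-1\Big)=\Theta_n+o_{\p}(1),\qquad
\sqrt{k_1}(\widehat\gamma_1-\gamma)=\Gamma_n+o_{\p}(1).
\]
\end{prop}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:1}}]
We first show that $(\Theta_n,\Gamma_n)\overset{d}{\to}(\Theta,\Gamma)$. Since $\int_0^1\psi=0$ and $\int_0^1\psi^2=1$, we have $\E g_t=0$ and $\Var(\Gamma_n)=\gamma^2$. Proposition~\ref{prop:mom}(i) with $\lambda=\gamma$ and $\lambda=2\gamma$ gives
\[
\Var(\Theta_n)=\E_s[f_t^2]-(\E_sf_t)^2/s\longrightarrow m_{2\gamma}/m^2-2(1-\gamma)+(1-\gamma)^2=\Var(\Theta).
\]
Let $h_n(y)=(1-\gamma+by^{-\gamma})\{1+\log(y/q_n)\}$. Integration by parts yields
\begin{align*}
\Cov(\Gamma_n,\Theta_n)=\E_s[f_tg_t]&=\frac{\gamma}{\sqrt{q_n}}\int_0^{q_n}h_n(y)\,R_s(1,\mathrm{d}y)\\
&=\frac{\gamma}{\sqrt{q_n}}\Big\{h_n(q_n)R_s(1,q_n)-\int_0^{q_n}h_n'(y)R_s(1,y)\D y\Big\},
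\end{align*}
where $yh_n'(y)=1-\gamma+by^{-\gamma}\{1-\gamma-\gamma\log(y/q_n)\}$. The bound $R_s(1,y)\le y$ removes the boundary term at zero and justifies dominated convergence, so the limit is $\Cov(\Gamma,\Theta)$. Finally, fix $\nu\in(2,1/\gamma)$. Then $\E_s[|f_t|^\nu+|g_t|^\nu]=O(1)$, by Proposition~\ref{prop:mom}(i) with $\lambda=\nu\gamma$ and because $\int_0^1|\psi|^\nu<\infty$. The quantity in Lyapunov's condition is therefore $O(k^{1-\nu/2})=o(1)$, and the joint convergence follows.

Since $d_ns=1/p$, we have the identity
\[
\log\frac{\widehat\theta_{n,p}}{\theta_{n,p}}
=\log\frac{\widehat\sigma_{n+1,Y}}{\sigma_{n+1,Y}}-\log\frac{\theta_p}{cmp^{-\gamma}}
+\log\frac{\widehat\theta_{k/n}}{cms^\gamma}+(\widehat\gamma_1-\gamma)\log d_n.
\]
The first term is $\ok$ by Proposition~\ref{prop:vol}. The second is $O(p^a+p^{-\tau(1-\gamma)})$ by Proposition~\ref{prop:mom}(iii). This is $o(k^{-1/2})$ by $p\le k/n$, \eqref{eq:rate} and $k=o(p^{2\tau(1-\gamma)})$. Proposition~\ref{prop:lin} handles the last two terms. With $r_n=\sqrt k\log d_n/\sqrt{k_1}$, we obtain
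\begin{equation}\label{eq:final}
\sqrt k\log(\widehat\theta_{n,p}/\theta_{n,p})=\Theta_n+r_n\Gamma_n+o_{\p}(1+r_n).
\end{equation}
The normalization in the theorem is $\sqrt k/\max\{1,r_n\}$. Dividing \eqref{eq:final} by $\max\{1,r_n\}$ and using $r_n\to r$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:vol}}\label{app:B}

\begin{proof}
Choose $M$ with $1/M<\xi-\widetilde\alpha$, take $\mathcal N$ from Assumption~\ref{a:2}, and put
\[
B_t=\max_i\sup_{\vth\in\mathcal N}\Vert\mS_t^{-1}(\vth)\,\partial\mS_t(\vth)/\partial\theta_i\Vert.
\]
By stationarity, $\E[\max_{1\le t\le n+1}B_t^M]\le(n+1)\E[B_1^M]$, so $\max_{1\le t\le n+1}B_t=O_{\p}(n^{1/M})$. The segment from $\vth^\circ$ to $\widehat{\vth}$ lies in $\mathcal N$ w.p.a.~1. On that event, the mean value theorem for $\log\sigma_{t,Z}(\cdot)$ and Assumption~\ref{a:3} give, for all $t\ge1$,
\[
\Big|\log\frac{\sigma_{t,Z}(\widehat{\vth})}{\sigma_{t,Z}}\Big|\le B_t\Vert\widehat{\vth}-\vth^\circ\Vert,\qquad
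\Big|\frac{\widehat\sigma_{t,Z}}{\sigma_{t,Z}(\widehat{\vth})}-1\Big|\le CC_0\rho^{\ell_n}.
\]
Now $\rho^{\ell_n}=o(1/n)$ because $\ell_n/\log n\to\infty$. Hence $\Delta=O_{\p}(n^{1/M-\xi})=o_{\p}(n^{-\widetilde\alpha})$ by Assumption~\ref{a:1}. This suffices, since $\sqrt k=O(n^{\widetilde\alpha})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mom}}\label{app:C}

\begin{proof}
(i) Since $v^{-\lambda}=\lambda\int_v^\infty y^{-\lambda-1}\D y$, Fubini's theorem gives
\[
\E_s[v_t^{-\lambda}I\{u_t<x\}]=\lambda\int_0^\infty R_s(x,y)y^{-\lambda-1}\D y.
\]
The identity $R_s(x,y)=xR_{s/x}(1,y/x)$ implies $R(x,y)=xR(1,y/x)$. So the right-hand side becomes $x^{1-\lambda}m_\lambda$ when $R_s$ is replaced by $R$. By Assumption~\ref{a:4}, the error of this replacement is, for large $s$ and all $x\in[1/2,2]$, at most
\[
\int_0^\infty\min\big\{2\wedge y,\ Ks^\tau(y^\beta\wedge1)\big\}\,y^{-\lambda-1}\D y.
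\]
This tends to zero by dominated convergence. For $\lambda=\gamma$ it is $O(s^\tau)$, because $\beta>\gamma$.

(ii) Let $L(z)=z^{-\gamma}U_1(z)$, which is positive for large $z$. As $A_1(2^{j+1})/A_1(2^j)\to2^{\rho_1}<2^{-a}$, we have $A_1(2^j)=O(2^{-aj})$. By Assumption~\ref{a:5}, the oscillation of $\log L$ on $[2^j,\infty)$ is then $O(2^{-aj})$. Hence $L(z)=c+O(z^{-a})$ for some $c>0$. Since $U_1^+$ is bounded on bounded sets,
\[
|U_1^+(z)-cz^\gamma|\le Kz^{\gamma-a}\qquad\text{for all }z>1.
\]
Almost surely $\eps_{t,Y}=U_1(s/v_t)$, and so $|\eps_{t,Y}^+/(cs^\gamma)-v_t^{-\gamma}|\le Ks^{-a}v_t^{-(\gamma-a)}$. Now apply (i) with $\lambda=\gamma-a$ and $x=2$.

(iii) Since $R_s(1,s)=1$, Assumption~\ref{a:4} gives $R(1,s)=1+O(s^\tau)$. In particular, $m>0$. With $\pi=1-F_1(0)>0$, a second use of Assumption~\ref{a:4} gives
\[
s\p\{u_t<1,\ \eps_{t,Y}<0\}=1-R_s(1,\pi s)=1-R(1,\pi s)+O(s^\tau)=O(s^\tau).
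\]
By H\"older's inequality and Assumption~\ref{a:7},
\[
s^{-\gamma}\E_s\big[|\eps_{t,Y}^-|I\{u_t<1\}\big]
\le\big(\E|\eps_{t,Y}^-|^{1/\gamma}\big)^\gamma\big(s\p\{u_t<1,\ \eps_{t,Y}<0\}\big)^{1-\gamma}=O(s^{\tau(1-\gamma)}).
\]
By (i) and (ii), $s^{-\gamma}\E_s[\eps_{t,Y}^+I\{u_t<1\}]=cm+O(s^{-a}+s^\tau)$. The claim follows, because $\theta_{1/s}=\E_s[\eps_{t,Y}I\{u_t<1\}]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lin}}\label{app:D}

We treat both margins at once. Let $(Z,i,\kappa)$ be either $(X,0,k)$ or $(Y,1,k_1)$, and put
\[
w_t=\frac n\kappa\{1-F_i(\eps_{t,Z})\},\qquad N(x)=\frac1\kappa\sum_tI\{w_t<x\}.
\]
Thus $w_t=u_t$ in the first case and $w_t=v_t/q_n$ in the second. Almost surely the $w_t$ are distinct. Order them as $w_{[1]}<\ldots<w_{[n]}$ and let $\zeta=w_{[\kappa+1]}$, so that $N(\zeta)=1$. The uniform order statistic $\kappa\zeta/n$ has mean $(\kappa+1)/(n+1)$ and variance at most $(\kappa+1)/n^2$. Therefore
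\begin{equation}\label{eq:tight}
\zeta=1+O_{\p}(k^{-1/2}).
\end{equation}

The first lemma passes from the residuals to the $w_t$. The second removes the random threshold.

\begin{lem}\label{lem:sort}
There is a random $\delta=\ok$, $\delta\ge0$, such that w.p.a.~1, for all $j\le\kappa$ and $t\le n$,
\begin{gather}
\Big|\frac1{\gamma_i}\log\frac{\heps_{(j),Z}}{\heps_{(\kappa+1),Z}}-\log\frac{\zeta}{w_{[j]}}\Big|\le2\delta,\label{eq:ratio}\\
I\{w_t<\zeta e^{-2\delta}\}\le I\{\heps_{t,Z}>\heps_{(\kappa+1),Z}\}\le I\{w_t<\zeta e^{2\delta}\}.\label{eq:bracket}
\end{gather}
\end{lem}

\begin{proof}
Let $n$ be so large that $U_i(n/\kappa)>0$. Define the non-increasing function
\[
\phi(y)=2\wedge\{y^+/U_i(n/\kappa)\}^{-1/\gamma_i},
\]
which equals $2$ for $y\le0$. Assumptions~\ref{a:5} (with $x_0=1/2$) and~\ref{a:6} give
\[
\log\phi\big(U_i(n/[\kappa w])\big)=\log(w\wedge2)+o(k^{-1/2})
\]
uniformly in $w\in(0,2]$. This extends to $w\in(2,n/\kappa)$, since the left-hand side is non-decreasing in $w$ and at most $\log2$. Almost surely $\heps_{t,Z}=U_i(n/[\kappa w_t])\,\sigma_{t,Z}/\widehat\sigma_{t,Z}$, and multiplying $y$ by $e^h$ changes $\log\phi(y)$ by at most $|h|/\gamma_i$. So Proposition~\ref{prop:vol} yields
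\[
\delta:=\max_{1\le t\le n}\big|\log\phi(\heps_{t,Z})-\log(w_t\wedge2)\big|\le\Delta/\gamma_i+o(k^{-1/2})=\ok.
\]
Sorting preserves coordinatewise inequalities between vectors. Hence also
\[
\big|\log\phi(\heps_{(j),Z})-\log(w_{[j]}\wedge2)\big|\le\delta,\qquad j=1,\ldots,n.
\]
By \eqref{eq:tight}, $\zeta e^{2\delta}<2$ w.p.a.~1. On this event neither truncation at $2$ is active for $j\le\kappa+1$, which gives \eqref{eq:ratio}. Moreover, $\phi$ is strictly decreasing where it is below $2$. So $\heps_{t,Z}>\heps_{(\kappa+1),Z}$ holds exactly when $\phi(\heps_{t,Z})<\phi(\heps_{(\kappa+1),Z})$. The two sides of the last inequality are within a factor $e^\delta$ of $w_t\wedge2$ and of $\zeta$, respectively. This gives \eqref{eq:bracket}.
\end{proof}

\begin{lem}\label{lem:mono}
For each $n$, let the pairs $(w_t,W_t)$ be i.i.d.\ with $W_t\ge0$, and put $S(x)=\kappa^{-1}\sum_tW_tI\{w_t<x\}$. Suppose there is a constant $\mu$ such that, for every $z\in\mathbb R$, the variable $J_t=W_t\big(I\{w_t<1+z/\sqrt\kappa\}-I\{w_t<1\}\big)$ satisfies
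\[
(n/\sqrt\kappa)\E[J_t]\to\mu z,\qquad(n/\kappa)\E[J_t^2]\to0.
\]
Then, for any random $x_n=1+O_{\p}(k^{-1/2})$,
\[
S(x_n)=S(1)+\mu(x_n-1)+\ok.
\]
\end{lem}

\begin{proof}
Let $G(z)=\sqrt\kappa\{S(1+z/\sqrt\kappa)-S(1)\}=\kappa^{-1/2}\sum_tJ_t$. By Chebyshev's inequality, $G(z)\to\mu z$ in probability for each $z$. As $G$ is non-decreasing, for all positive integers $L$ and $M$,
\[
\sup_{|z|\le L}|G(z)-\mu z|\le\max_{j\in\mathbb Z,\ |j|\le LM}|G(j/M)-\mu j/M|+|\mu|/M=o_{\p}(1)+|\mu|/M.
\]
Since $M$ is arbitrary, the supremum is $o_{\p}(1)$ for each $L$. We may therefore insert the tight sequence $z=\sqrt\kappa(x_n-1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lin}}]
For $W_t=1$ and large $n$, the two quantities in Lemma~\ref{lem:mono} equal $z$ and $|z|/\sqrt\kappa$. Taking $\mu=1$ and $x_n=\zeta$, and recalling $N(\zeta)=1$, we get for either margin
\begin{equation}\label{eq:bah}
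\zeta-1=1-N(1)+\ok.
\end{equation}

\emph{The Hill estimator.} Take $(Z,i,\kappa)=(Y,1,k_1)$ and let
\[
H(x)=\frac1{k_1}\sum_t\{\log(x/w_t)\}^+=\int_0^x\frac{N(y)}{y}\D y.
\]
By \eqref{eq:ratio}, $\widehat\gamma_1/\gamma=H(\zeta)+\ok$. For $y$ between $1$ and $\zeta$, the value $N(y)$ lies between $N(1)=1+o_{\p}(1)$ and $N(\zeta)=1$. Hence $H(\zeta)-H(1)=(\zeta-1)\{1+o_{\p}(1)\}$. By \eqref{eq:tight} and \eqref{eq:bah},
\[
\widehat\gamma_1/\gamma-1=H(1)-N(1)+\ok=\frac1{k_1}\sum_t\psi(v_t/q_n)+\ok.
\]
Multiplying by $\gamma\sqrt{k_1}$ gives the second claim.

\emph{The intermediate MES.} Take $(Z,i,\kappa)=(X,0,k)$ and $W_t=v_t^{-\gamma}/m$. With $x=1+z/\sqrt k$, Proposition~\ref{prop:mom}(i) and \eqref{eq:rate} give
\begin{align*}
\sqrt k\E_s[J_t]&=\sqrt k\,(x^{1-\gamma}-1)+O(\sqrt k\,s^\tau)\to(1-\gamma)z,\\
\E_s[J_t^2]&=|x^{1-2\gamma}-1|\,m_{2\gamma}/m^2+o(1)\to0.
\end{align*}
So Lemma~\ref{lem:mono} applies with $\mu=1-\gamma$. Let $\widehat I_t=I\{\heps_{t,X}>\heps_{(k+1),X}\}$ and $\widehat S=k^{-1}\sum_tW_t\widehat I_t$. By \eqref{eq:bracket}, $S(\zeta e^{-2\delta})\le\widehat S\le S(\zeta e^{2\delta})$ w.p.a.~1, and both arguments equal $\zeta+\ok$. Lemma~\ref{lem:mono} and \eqref{eq:bah} now yield
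\begin{equation}\label{eq:Shat}
\widehat S=S(1)+(1-\gamma)\{1-N(1)\}+\ok=1-\gamma+\frac1k\sum_tf_t+\ok.
\end{equation}
In particular $\widehat S=O_{\p}(1)$, as $\E_s|f_t|=O(1)$.

It remains to restore the actual summands. W.p.a.~1 we have $\widehat I_t\le I\{u_t<2\}$ for all $t$. By Proposition~\ref{prop:mom}(ii) and Markov's inequality, replacing $W_t$ by $\eps_{t,Y}^+/(cms^\gamma)$ thus changes $\widehat S$ by $O_{\p}(s^{-a})$. Replacing $\eps_{t,Y}^+$ by $\heps_{t,Y}^{\,+}$ then multiplies this sum of non-negative terms by a factor in $[e^{-\Delta},e^\Delta]$. So \eqref{eq:rate} and Proposition~\ref{prop:vol} give
\[
\widehat\theta_{k/n}/(cms^\gamma)=\widehat S+\ok.
\]
Finally, $k^{-1}\sum_t\E f_t=\E_sf_t=\gamma+O(s^\tau)=\gamma+o(k^{-1/2})$ by Proposition~\ref{prop:mom}(i). Together with \eqref{eq:Shat}, this proves the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:E}

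\begin{proof}
The proof of Proposition~\ref{prop:vol} applies to all $D+1$ volatilities, so \eqref{eq:final} holds for each $d$, now with $r_n\to\infty$. With $w_{t,d}=(n/k_d)\{1-F_d(\eps_{t,Y_d})\}$, the $d$th coordinate of the vector in the theorem therefore equals
\[
\gamma_dk_d^{-1/2}\sum_t\psi(w_{t,d})+o_{\p}(1).
\]
These sums are centered and satisfy Lyapunov's condition as before. It remains to show that $\E_s[\psi(w_{t,i})\psi(w_{t,j})]\to R_{i,j}(q_i,q_j)$.

The function $s\p\{w_{t,i}<x,\ w_{t,j}<y\}$ is at most $K\sqrt{xy}$ and converges to $T(x,y)=R_{i,j}(q_ix,q_jy)$. Since $\psi(w)=\int_0^1I\{w<x\}x^{-1}\D x-I\{w<1\}$, Fubini's theorem and dominated convergence show that $\E_s[\psi(w_{t,i})\psi(w_{t,j})]$ tends to
\[
\int_0^1\!\!\int_0^1\frac{T(x,y)}{xy}\D x\D y-\int_0^1\frac{T(x,1)}x\D x-\int_0^1\frac{T(1,y)}y\D y+T(1,1).
\]
As in \citet{Hog23}, split the double integral along the diagonal. Because $T(x,y)=yT(x/y,1)$, the part over $x<y$ cancels the second term. Likewise, the part over $y<x$ cancels the third. This leaves $T(1,1)=R_{i,j}(q_i,q_j)$.
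\end{proof}

\end{document}
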